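\documentclass[onecolumn, draftclsnofoot]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A subquadratic algorithm for single machine slack due-window assignment with linearly deteriorating jobs and a deteriorating maintenance activity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study slack due-window assignment on a single machine whose jobs deteriorate linearly at a common rate $b\geq 0$ and which may undergo one deteriorating maintenance activity. Earliness, tardiness, window location and window size are penalized. Cheng and Cheng minimized the total cost of $n$ jobs in $O(n^2\log n)$ time, counting arithmetic operations and comparisons at unit cost. In the same model we give an exact deterministic algorithm that uses $O(n^{5/3}\log^2 n)$ time and $O(n)$ space. Its running time falls to $O(n\log n)$ if $b$ is fixed or $b\geq 1/\log n$, and $\Omega(n\log n)$ comparisons are necessary. The method also handles two maintenance activities in $O(n^{7/3}\log^3 n)$ time and any fixed number $K\geq 3$ of them in $O(n^K\log^{K+2}n)$ time. The same upper bounds hold for a common due-window.
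\end{abstract}

\section{Introduction}
\label{sec1}

A supplier who quotes delivery intervals has to weigh the appeal of an early, narrow interval against the cost of missing it. Due-window assignment models treat the quotation and the production schedule as one decision. In the common due-window model \cite{liman} all jobs share one interval. In the slack model the interval of each job is shifted by its processing time. For constant processing times, Mosheiov and Oron \cite{oron} solved the slack model in $O(n\log n)$ time.

When a machine wears, the timing of maintenance becomes a further decision, as in the rate-modifying model of Lee and Leon \cite{lee}. Mor and Mosheiov \cite{mor12,mor15} combined maintenance with due-window assignment. Several activities were allowed by Zhu et al.\ \cite{zhu} for due-window costs, and by Rustogi and Strusevich \cite{rustogi} for the makespan and the total completion time.

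Two papers are closest to the present one. Cheng, Yang and Yang \cite{cyy} treated a common due-window with linearly deteriorating jobs and one deteriorating maintenance activity. Cheng and Cheng \cite{cc} solved the slack version in $O(n^2\log n)$ time, and we know of no better published bound for it. For each position of the activity they compute $n$ positional weights, sort them and match them to the jobs. Merging can replace sorting here (see Lemma~\ref{le3}), which gives $O(n^2)$ time. No method that lists the weights for every position can do better than that.

We find the optimal cost for every position without listing the weights. This takes $O(n^{5/3}\log^2 n)$ arithmetic operations and comparisons, uniformly in all positive cost rates and all non-negative deterioration rates. If the job deterioration rate is fixed, or is at least $1/\log n$, it takes $O(n\log n)$ operations, which is best possible. For a fixed number $K\geq 3$ of activities, the enumeration bound $O(n^{K+1}\log n)$ becomes $O(n^K\log^{K+2}n)$.

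The reduction to positional weights follows \cite{cyy,cc}; we derive it again in a form that needs no relation among the cost rates. Our range searching tool is a standard use of Chazelle's cuttings \cite{chazelle,matousek}. The idea of sharing partial sums among similar patterns is familiar from the Hough transform \cite{khanipov}. The new ingredients are Lemmas~\ref{le4}, \ref{le5} and~\ref{le7}, which describe how the weights interleave and use this to evaluate many positions together.

Section~\ref{sec2} defines the problem, and Section~\ref{sec3} establishes the structure of the weights. Section~\ref{sec4} contains the algorithm, its analysis and the lower bound. Section~\ref{sec5} gives examples, and Section~\ref{sec6} closes with open questions.

\section{Model formulation}
\label{sec2}

Jobs $J_1,\dots,J_n$, $n\geq2$, are released at time zero and run without preemption on one machine. At most $K$ maintenance activities may be inserted, with at most one between two consecutive jobs. Here $K\geq1$ is a constant, and $K=1$ is the problem of \cite{cc}.

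Maintenance restarts the deterioration. Accordingly, the \emph{age} of the machine is the time since the end of the latest activity, or since time zero if there has been none. If $J_j$ starts at age $t$, it takes time
\begin{equation}
p_j=a_j+bt,
\end{equation}
where $a_j>0$ and $b\geq0$. An activity that starts at age $t$ takes time $\mu+\sigma t$, where $\mu>0$ and $\sigma\geq0$.

The scheduler also chooses numbers $0\leq q^{(1)}\leq q^{(2)}$. They give $J_j$ the due-window $[d_j^{(1)},d_j^{(2)}]=[p_j+q^{(1)},\,p_j+q^{(2)}]$, of size $D=q^{(2)}-q^{(1)}$. If $J_j$ completes at time $C_j$, its earliness is $E_j=\max\{0,d_j^{(1)}-C_j\}$ and its tardiness is $T_j=\max\{0,C_j-d_j^{(2)}\}$. Given $\alpha,\beta,\gamma,\delta>0$, we minimize
\begin{equation}
\label{eq:z}
Z=\sum_{j=1}^n(\alpha E_j+\beta T_j+\gamma d_j^{(1)}+\delta D).
\end{equation}
We call this problem $\mathcal P_K$. In three-field notation, $\mathcal P_1$ is $1\mid SLK,\,p_j=a_j+bt,\,ma\mid\sum_{j}(\alpha E_j+\beta T_j+\gamma d_j^{(1)}+\delta D)$.

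The subscript $[j]$ refers to the job in position $j$. A \emph{placement} is the set $I\subseteq\{1,\dots,n-1\}$, $|I|\leq K$, of positions that are followed by an activity. It divides the positions into $|I|+1$ \emph{groups}.

As in \cite{cc}, arithmetic has unit cost. On real data we use only $+,-,\times,/$ and comparisons, and never rounding. Space is counted in stored numbers. The constants in our upper bounds depend only on $K$, unless $b$ is declared fixed. We write $\log$ for $\log_2$ and put $\rho=1+b$.

\section{Properties of an optimal solution}
\label{sec3}

For $0\leq j\leq n$ let
\begin{equation}
\label{eq:c}
c_j=\min\{n\gamma+\alpha j,\ n\delta,\ \beta(n-j)\}.
\end{equation}
The three terms have decreasing slopes in $j$, and $c_n=0$. Hence there are integers $0\leq k\leq l\leq n$ such that the first term attains the minimum for $j<k$, the second for $k\leq j<l$, and the third for $j\geq l$. We call these three ranges \emph{zones}. Let $S_j$ be the starting time of the job in position $j$, and let $S_0=0$.

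\begin{lemma}
\label{le1}
For any schedule, $q^{(1)}=S_k$ and $q^{(2)}=S_l$ are optimal and give
\begin{equation}
\label{eq:cost}
Z=\gamma\sum_{j=1}^n p_{[j]}+\sum_{j=0}^{n-1}c_j(S_{j+1}-S_j).
\end{equation}
For any job sequence and placement, it is optimal to start at time zero and leave no idle time.
\end{lemma}

{\bf Proof:} We have $E_{[j]}=\max\{0,q^{(1)}-S_j\}$ and $T_{[j]}=\max\{0,S_j-q^{(2)}\}$. If $N(t)$ is the number of jobs started by time $t$, then
\[
Z=\gamma\sum_{j=1}^n p_{[j]}+\int_0^{q^{(1)}}\!(n\gamma+\alpha N(t))\,dt+\int_{q^{(1)}}^{q^{(2)}}\!n\delta\,dt+\int_{q^{(2)}}^\infty\!\beta(n-N(t))\,dt.
\]
At each $t$ the integrand is at least $c_{N(t)}$, and the stated choice gives equality. This proves \eqref{eq:cost}. By induction within each group, deleting all idle time does not increase the age at which any job or activity starts. So no $p_{[j]}$ and no difference $S_{j+1}-S_j$ increases, and neither does \eqref{eq:cost}. \hfill$\Box$

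From now on the jobs are numbered so that $a_1\geq\dots\geq a_n$. Given a placement, define the \emph{weights} of a group with last position $i$ by
\begin{equation}
\label{eq:w}
W_i=\gamma+(1+\sigma)c_i,\qquad W_j=\rho W_{j+1}+c_j-c_{j+1}\quad\text{for the positions $j<i$ of the group}.
\end{equation}

\begin{lemma}
\label{le2}
The weights are positive, and the least cost of a given sequence with placement $I$ is $\mu\sum_{i\in I}c_i+\sum_jW_ja_{[j]}$. If $w_1\leq\dots\leq w_n$ is the sorted list of weights, the minimum over all sequences is
\begin{equation}
\label{eq:zi}
Z(I)=\mu\sum_{i\in I}c_i+\sum_{r=1}^n a_rw_r.
\end{equation}
\end{lemma}

{\bf Proof:} Let $\omega_j=\gamma+c_j+\sigma c_i$, where $i$ is the last position in the group of $j$. Without idle time, $S_1=0$, and for $j\geq1$ the difference $S_{j+1}-S_j$ is $p_{[j]}$ plus the length of the activity after position $j$, if there is one. Since $c_n=0$, \eqref{eq:cost} becomes $\mu\sum_{i\in I}c_i+\sum_j\omega_jp_{[j]}$.

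Recurrence \eqref{eq:w} is equivalent to $W_j=\omega_j+b\sum_{t=j+1}^iW_t$, so $W_j>0$. With all indices in one group,
\[
\sum_jW_ja_{[j]}=\sum_jW_j\Big(p_{[j]}-b\sum_{t<j}p_{[t]}\Big)=\sum_jp_{[j]}\Big(W_j-b\sum_{t>j}W_t\Big)=\sum_j\omega_jp_{[j]}.
\]
Finally, a sum of products is least when the two sequences are oppositely ordered \cite[Theorem~368]{hardy}. \hfill$\Box$

If $b=0$, the empty placement minimizes every weight, and the problem is solved by sorting in $O(n\log n)$ time. We therefore assume $b>0$ in constructing the algorithm.

Let $\mathcal G$ consist of the maps $x\mapsto\rho x-\alpha$, $x\mapsto\rho x$, $x\mapsto\rho x+\beta$ and their inverses. The iterates of a map $g\in\mathcal G$ are
\begin{equation}
\label{eq:iter}
g^t(x)=h+\kappa^t(x-h),
\end{equation}
with \emph{slope} $\kappa\in\{\rho,1/\rho\}$ and \emph{fixed point} $h\in\{\alpha/b,0,-\beta/b\}$. We tabulate $\rho^t$ for $|t|\leq n$, so that each iterate we need takes constant time. A \emph{run} is a finite sequence $x,g(x),g^2(x),\dots$ with $g\in\mathcal G$ and $g(x)\geq x$. It is constant or strictly increasing, and it is stored as its map, first term and length. A run \emph{spans} an open interval $(x',x'')$, $x'<x''$, if its first term is at most $x'$ and its last term is at least $x''$.

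\begin{lemma}
\label{le3}
The weights of a placement can be divided in $O(1)$ time into at most $K+3$ runs, of which at most $K+2$ span any one interval.
\end{lemma}

{\bf Proof:} The group and zone boundaries cut the positions into at most $K+3$ intervals. Within each, $c_j-c_{j+1}$ is one of the constants $-\alpha,0,\beta$. By \eqref{eq:w} its weights form a run when read in a suitable direction. The end terms are found from \eqref{eq:w} and \eqref{eq:iter}, working backwards through each group.

If there are $K+3$ intervals, then $k<l$ and positions $l-1$ and $l$ lie in one group. For $j\geq k$ we have $c_j\geq c_{j+1}$, so within a group the weights do not increase from position $k$ onwards. Hence the runs containing positions $l-1$ and $l$ cannot span the same interval. \hfill$\Box$

Number the runs of each placement. Let $\prec$ order their terms by value, with ties broken by run number and then by place in the run. We list the entries $w_1,\dots,w_n$ in this order and call $r$ the \emph{rank} of $w_r$. The \emph{contribution} of a set of entries is the sum of $a_rw_r$ over the set.

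The first and last terms of the runs are the \emph{breakpoints}, and an open interval $G$ between consecutive distinct breakpoints is a \emph{gap}. Every entry in $G$ belongs to a run that spans $G$. When considering $G$, we renumber these runs $1,\dots,m$ in their existing order, so $m\leq K+2$. Run $u$ has map $g_u$, slope $\kappa_u$ and fixed point $h_u$.

The half-line $X_u=\{x:g_u(x)>x\}$ contains all terms of run $u$, and hence contains $G$. It is $(h_u,\infty)$ if $\kappa_u=\rho$ and $(-\infty,h_u)$ if $\kappa_u=1/\rho$. For the analysis only, define $\phi_u(x)=\log_{\kappa_u}|x-h_u|$. This is an increasing bijection from $X_u$ to $\mathbb R$, and
\begin{equation}
\label{eq:phi}
\phi_u(g_u(x))=\phi_u(x)+1,\qquad \frac1{\phi_u'(x)}=(x-h_u)\ln\kappa_u=|x-h_u|\ln\rho.
\end{equation}

A \emph{segment} of length $s\geq1$ consists of $s$ entries of consecutive ranks that lie in one gap. Its \emph{type} is $(g_1,\dots,g_m)$; there are $O(1)$ types. Its \emph{heads} are $x_1,\dots,x_m$, where $x_u$ is the first term of run $u$ that does not precede the segment. Each of the $m$ runs has a term before the gap and a term after it. Therefore the heads exist, and the following holds.
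\begin{quote}
(F) The segment consists of the first $s$ elements, under $\prec$, among all $g_u^t(x_u)$ with $1\leq u\leq m$ and $t\geq0$. Each $g_u^{-1}(x_u)$ precedes the segment.
\end{quote}
For $0\leq r\leq s$, let $y_u(r)$ be the number of terms of run $u$ among the first $r$ entries of the segment. We call $y(s)=(y_1(s),\dots,y_m(s))$ the \emph{count vector}. The next lemma says that there are few count vectors, and that each nearly determines the interleaving.

\begin{lemma}
\label{le4}
Consider all segments, from all placements, of a given type and a given length $s$.

(i) They have $O(s)$ different count vectors.

(ii) If two of them have counts $y$ and $\bar y$ with $y(s)=\bar y(s)$, then $|y_u(r)-\bar y_u(r)|\leq12m$ for all $u$ and $r$.
\end{lemma}

{\bf Proof:} Let $P\subseteq\{1,\dots,m\}$ be non-empty, and put $\Phi=\sum_{u\in P}\phi_u$ and $y_P=\sum_{u\in P}y_u$. Each end of the interval $\bigcap_{u\in P}X_u$ is an end of some $X_u$ with $u\in P$, so $\Phi$ is an increasing bijection from this interval to $\mathbb R$. For $u\in P$ let $\psi_u=\phi_u\circ\Phi^{-1}$. Its derivative $\psi_u'=(\phi_u'/\Phi')\circ\Phi^{-1}$ takes values in $(0,1]$. By \eqref{eq:phi}, $\phi_u'/\Phi'$ is a rational function of degree at most $|P|-1$.

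Let $\xi_r$ be the value of the $r$th entry of a segment, and let $\xi_0=\xi_1$. By (F),
\[
g_u^{y_u(r)-1}(x_u)\leq\xi_r\leq g_u^{y_u(r)}(x_u).
\]
Thus $\phi_u(\xi_r)-\phi_u(x_u)-y_u(r)\in[-1,0]$, and so $|\phi_u(\xi_r)-\phi_u(\xi_0)-y_u(r)|\leq1$. With $z=\Phi(\xi_0)$, summation over $P$ gives $|\Phi(\xi_r)-z-y_P(r)|\leq|P|$. Since $\psi_u$ is $1$-Lipschitz,
\begin{equation}
\label{eq:approx}
\big|y_u(r)-\big(\psi_u(z+y_P(r))-\psi_u(z)\big)\big|\leq|P|+1\qquad(u\in P,\ 0\leq r\leq s).
\end{equation}

(i) Take $P=\{1,\dots,m\}$. By \eqref{eq:approx}, each count vector is within distance $m+1$, in the maximum norm, of the curve
\[
z\mapsto\big(\psi_u(z+s)-\psi_u(z)\big)_{u=1}^m,\qquad z\in\mathbb R,
\]
which depends only on the type and on $s$. The function $\psi_u'$ is constant or takes each value at most $m-1$ times, so its total variation is at most $m$. The length of the curve is therefore at most
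\[
\sum_{u=1}^m\int_{\mathbb R}|\psi_u'(z+s)-\psi_u'(z)|\,dz\leq s\sum_{u=1}^m\int_{\mathbb R}|\psi_u''(z)|\,dz\leq m^2s.
\]
Only $O(s)$ integer points lie within distance $m+1$ of such a curve.

(ii) The case $m=1$ is trivial. Otherwise take $P=\{u,v\}$ with $u\neq v$. Let $z$ and $\bar z$ be the numbers in \eqref{eq:approx} for the two segments, and put
\[
F(t)=\psi_u(z+t)-\psi_u(z),\qquad \bar F(t)=\psi_u(\bar z+t)-\psi_u(\bar z).
\]
Now $\phi_u'/\Phi'$ has degree at most one, so $\psi_u'$ is monotone. Hence $F'-\bar F'$ does not change sign, and $F-\bar F$ is monotone. This difference vanishes at $0$. By \eqref{eq:approx}, its absolute value at $y_P(s)=\bar y_P(s)$ is at most $6$. So $|F-\bar F|\leq6$ on $[0,y_P(s)]$.

Fix $r$ and let $\Delta=y(r)-\bar y(r)$. If $\Delta_u+\Delta_v\leq0$, then
\[
y_u(r)\leq F(y_P(r))+3\leq\bar F(y_P(r))+9\leq\bar F(\bar y_P(r))+9\leq\bar y_u(r)+12,
\]
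that is, $\Delta_u\leq12$. Exchanging the two segments and also $u$ and $v$ shows that $\Delta_u+\Delta_v\geq0$ implies $\Delta_v\geq-12$. Consequently, if $\Delta_u>12$, then $\Delta_v\geq-12$ for all $v\neq u$. The coordinates of $\Delta$ sum to zero, so $\Delta_u\leq12m$ in every case. By symmetry $\Delta_u\geq-12m$. \hfill$\Box$

\section{Optimal solution}
\label{sec4}

We evaluate \eqref{eq:zi} in two stages. The first sums the parts of the sorted list in which the runs take turns periodically. The second treats the remaining parts of all placements together. The size of what remains is controlled by
\begin{equation}
\label{eq:L}
L=\min\big\{n,\ (1+1/b)\lceil\log(2+1/b)\rceil\big\}.
\end{equation}

For $1\leq e\leq K+2$ and $\kappa\in\{1,\rho,1/\rho\}$, tabulate $A_{e,\kappa}(r)=a_r+\kappa A_{e,\kappa}(r+e)$, where $A_{e,\kappa}(r)=0$ for $r>n$. This takes $O(n)$ time and gives
\begin{equation}
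\label{eq:table}
\sum_{t=0}^{R-1}\kappa^ta_{r+et}=A_{e,\kappa}(r)-\kappa^RA_{e,\kappa}(r+eR).
\end{equation}
Call a segment \emph{cyclic} if it consists of $R\geq1$ rounds, each containing one term from each of the same $e\geq1$ runs in the same order, and these runs have equal slopes. A single entry of a gap is cyclic. By \eqref{eq:iter} and \eqref{eq:table}, the contribution of a cyclic segment takes $O(1)$ time to compute.

\begin{lemma}
\label{le5}
For any placement, $O(\log n)$ time suffices to find $O(1)$ disjoint segments of total length $O(L)$, with their ranks, types and heads, and to compute the contribution of all entries outside them.
\end{lemma}

{\bf Proof:} Binary search in every run locates any given value in the sorted list. The entries equal to that value have consecutive ranks, and \eqref{eq:table} gives their contribution. We treat the breakpoints in this way.

Let $\varepsilon=b/\rho$, so that $1-\varepsilon=1/\rho$ and $1+\varepsilon<\rho$. Cut each gap $G$ at those of the points
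\[
(h_u+h_v)/2,\qquad h_u\pm\varepsilon|h_u-h_v|,\qquad h_u\pm|h_u-h_v|/\varepsilon\qquad(1\leq u,v\leq m)
\]
that it contains, and treat the entries equal to a cut point as above. There remain $O(1)$ open intervals. Let $G'$ be one that contains entries. These entries form a segment, whose ranks and heads are given by the binary searches. One of $h_1,\dots,h_m$, say $h^*$, is nearest to every $x\in G'$. Put $H_u=|h_u-h^*|$. For each $u$, one of the following holds throughout $G'$:
\[
\text{(a) }\ \varepsilon H_u<|x-h^*|<H_u/\varepsilon,\qquad
\text{(b) }\ |x-h^*|<\varepsilon H_u,\qquad
\text{(c) }\ |x-h^*|>H_u/\varepsilon.
\]

\emph{Case 1: some run satisfies (a).} Since $h^*\notin G'$, \eqref{eq:phi} shows that the number of terms of any run $v$ in $G'$ is at most
\[
1+\int_{G'}\phi_v'(x)\,dx\leq1+\int_{G'}\frac{dx}{|x-h^*|\ln\rho}\leq1+\frac{2\ln(1/\varepsilon)}{\ln\rho}\leq1+2(1+1/b)\ln(1+1/b).
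\]
The segment also has at most $n$ entries, so its length is $O(L)$. We output it.

\emph{Case 2: no run satisfies (a).} We first show that the entries in $G'$ split into $O(1)$ cyclic segments. Under (b) we have $H_u/\rho<|x-h_u|<\rho H_u$, so run $u$ has at most two terms in $G'$. Under (c), the points $h_u$ and $h^*$ lie on the same side of $G'$, and $1\leq|x-h_u|/|x-h^*|<\rho$. Hence all runs satisfying (c) have the same slope $\kappa$. For two such runs,
\[
\phi_u(x)-\phi_v(x)=\log_\kappa\frac{x-h_u}{x-h_v}
\]
lies in $(-1,1)$ on $G'$, and it is constant or strictly monotone there.

Let $\theta_u=\phi_u-\phi_u(x_u)$. The terms of run $u$ in $G'$ are exactly the points of $G'$ where $\theta_u$ is an integer. Mark the terms of the runs satisfying (b). For each pair of runs satisfying (c) with $\theta_u-\theta_v$ non-constant, also mark the points where this difference is an integer. There are $O(1)$ marks, and at most $m$ entries equal each mark.

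Consider one of the open intervals into which the marks divide $G'$, and two runs $u,v$ satisfying (c). On this interval, either $\theta_u-\theta_v$ stays strictly between two consecutive integers, or it is a constant integer. In the first case, $\lfloor\theta_v\rfloor$ grows by exactly one from one term of $u$ to the next, and $\theta_v$ is not an integer at these terms. In the second case, the terms of the two runs coincide and the ties are always broken in the same way. In both cases exactly one term of $v$ lies, under $\prec$, between consecutive terms of $u$. If $e$ runs satisfy (c), consecutive terms of each are therefore exactly $e$ ranks apart. So the entries of the interval, apart from fewer than $e$ at its end, form a cyclic segment. This proves that the splitting exists.

The algorithm does not compute the marks. It repeatedly removes the longest cyclic segment in $G'$ that starts at the first remaining entry, adds its contribution and updates the heads. A step that starts inside one segment of the above splitting leaves fewer than $m$ entries of that segment. Hence there are $O(1)$ steps.

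To perform a step, try each $e\leq m$ for which the next $e$ entries come from distinct runs of equal slope $\kappa$. Let $z_i(t)$ be the $t$th iterate of the $i$th of these entries under the map of its run. The pattern lasts for $R$ rounds within $G'$ if and only if
\[
z_1(0)\prec\dots\prec z_e(0)\prec z_1(1)\prec\dots\prec z_e(R-1),
\]
and the last member of this chain lies in $G'$ and precedes the first unused iterate of each of the $m$ heads. The differences $z_{i+1}(t)-z_i(t)$ and $z_1(t+1)-z_e(t)$ have the form $B+B'\kappa^t$, and so are monotone in $t$. Each needs checking only at its first and last $t$. Thus a value of $R$ is tested in $O(1)$ time, and binary search finds the largest in $O(\log n)$ time. \hfill$\Box$

We call the segments output by Lemma~\ref{le5} \emph{residual}. To evaluate them we use Chazelle's hierarchical cutting theorem \cite{chazelle}, in the form that permits degenerate input; see also \cite{matousek} and \cite[Section~2]{chan}. A \emph{cell} is a relatively open, possibly unbounded, simplex of dimension at most two. A line \emph{crosses} a cell if it meets the cell without containing it. The theorem provides a constant $\lambda>1$ with the following property. Given $M\geq1$ lines, counted with multiplicity, one can construct deterministically in $O(M^2)$ time partitions $\Xi_0=\{\mathbb R^2\},\Xi_1,\dots,\Xi_{\lceil\log_\lambda M\rceil}$ of the plane such that $\Xi_j$ has $O(\lambda^{2j})$ cells, each crossed by at most $M/\lambda^j$ lines, and each cell of $\Xi_{j-1}$ is the union of $O(1)$ cells of $\Xi_j$. The next lemma is the usual multilevel consequence.

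\begin{lemma}
\label{le6}
Fix $d\geq0$. Suppose that each of $M\geq1$ items has a real coefficient and a list of $d$ open or closed half-planes. After $O(M^2\log^d(2M))$ preprocessing time, the following query takes $O(\log^d(2M))$ time: given $d$ points of the plane, sum the coefficients of the items whose $i$th half-plane contains the $i$th point for every $i$.
\end{lemma}

{\bf Proof:} For $d=0$, store the sum. For $d\geq1$, construct the partitions for the boundary lines of the first half-planes. With each cell $\tau\in\Xi_j$, $j\geq1$, store the items whose first half-plane contains $\tau$ but not the parent of $\tau$. Their lines cross the parent, so there are at most $M/\lambda^{j-1}$ of them. These sets and the lists of crossing lines are found from the top down in $O(\sum_j\lambda^{2j}M/\lambda^{j-1})=O(M^2)$ time. Preprocess each non-empty set recursively for its other $d-1$ half-planes. Each of the $O(\log(2M))$ partitions accounts for time
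\[
O\big(\lambda^{2j}(M/\lambda^{j-1})^2\log^{d-1}(2M)\big)=O(M^2\log^{d-1}(2M)).
\]

A query descends through the cells that contain the first point and queries the structure of each. An item whose first half-plane contains this point is either stored with exactly one of these cells, or its line crosses the last cell. At most one line crosses that cell, and its item is tested directly. \hfill$\Box$

Put two segments, possibly from different placements, in the same \emph{class} if they have the same set of ranks, the same type and the same count vector.

\begin{lemma}
\label{le7}
(i) The count vector of a segment of length $s$ can be found from its type and heads in $O(\log^2(2s))$ time.

(ii) Given one segment of length $s$, in $O(s^2\log^{K+1}(2s))$ time one can build a structure that computes the contribution of any segment of its class, from the heads, in $O(\log^{K+1}(2s))$ time.
\end{lemma}

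{\bf Proof:} (i) By (F), $g_u^t(x_u)$ with $0\leq t<s$ belongs to the segment if and only if it has fewer than $s$ predecessors among the elements $g_v^{t'}(x_v)$ with $0\leq t'<s$. Binary searches count these predecessors, and an outer binary search over $t$ gives $y_u(s)$.

(ii) Let the ranks be $r_0+1,\dots,r_0+s$. Find the counts $\bar y(r)$ of the given segment by merging, in $O(s)$ time. A \emph{candidate} is a triple $(r,u,\eta)$, where $1\leq r\leq s$, $1\leq u\leq m$, and $\eta$ is a vector of $m$ non-negative integers with
\[
\sum_v\eta_v=r-1,\qquad|\eta_v-\bar y_v(r-1)|\leq12m\quad\text{for all }v.
\]
There are $O(s)$ candidates. Take any segment of the class, with heads $x_1,\dots,x_m$ and counts $y$. Call a candidate \emph{valid} for it if
\begin{equation}
\label{eq:valid}
g_v^{\eta_v-1}(x_v)\prec g_u^{\eta_u}(x_u)\prec g_v^{\eta_v}(x_v)\qquad\text{for all }v\neq u.
\end{equation}
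In that case $g_u^{\eta_u}(x_u)$ is preceded by exactly $\eta_v$ of the elements $g_v^t(x_v)$, $t\geq0$, for every $v$. By (F) it is the $r$th entry of the segment, and $\eta=y(r-1)$. Conversely, if the $r$th entry belongs to run $u$, then $(r,u,y(r-1))$ is a candidate by Lemma~\ref{le4}(ii), and it is valid by (F). So there is exactly one valid candidate for each $r$.

Write $\mathbf 1[\cdot]$ for the indicator of a statement. Since $g_v^{\eta_v-1}(x_v)<g_v^{\eta_v}(x_v)$, the contribution of the segment equals
\begin{equation}
\label{eq:sum}
\sum_{(r,u,\eta)}a_{r_0+r}\,g_u^{\eta_u}(x_u)\prod_{v\neq u}\Big(\mathbf 1\big[g_v^{\eta_v-1}(x_v)\prec g_u^{\eta_u}(x_u)\big]-\mathbf 1\big[g_v^{\eta_v}(x_v)\prec g_u^{\eta_u}(x_u)\big]\Big),
\end{equation}
where the sum is over all candidates. Fix $u$ and expand the products. This gives $O(s)$ signed terms with $m-1$ indicators each. By \eqref{eq:iter}, the indicator belonging to $v$ says that the point $(x_u,x_v)$ lies in a half-plane, which is closed if $v<u$ and open if $v>u$. The factor in front, with its sign, has the form $B+B'x_u$. Neither the half-planes nor $B,B'$ depend on the heads. For each $u$, apply Lemma~\ref{le6} with $d=m-1\leq K+1$, once to the coefficients $B$ and once to the coefficients $B'$. Then $2m$ queries evaluate \eqref{eq:sum}. \hfill$\Box$

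Let $s^*$ be the largest power of two not exceeding $\min\{L,(n^{K-1}L)^{1/3}\}$. Both $L$ and $s^*$ can be found by $O(\log n)$ doublings and comparisons. A \emph{block} is a set of ranks $\{is+1,\dots,(i+1)s\}$, where $i\geq0$ is an integer and $s\leq s^*$ is a power of two. Cutting the residual segments along blocks makes pieces from different placements fall into the same classes. This leads to the following algorithm.

{\bf Algorithm~1.}

Step 1. Sort the jobs. Compute $c_0,\dots,c_n$, $k$, $l$, $s^*$, the powers of $\rho$ and the tables $A_{e,\kappa}$.

Step 2. For each placement $I$, apply Lemmas~\ref{le3} and~\ref{le5}. Initialize its total to $\mu\sum_{i\in I}c_i$ plus the contribution found. File each residual segment under its first rank.

Step 3. For $r=1,\dots,n$, perform Steps~4 and~5.

Step 4. From each segment filed under $r$, cut off the longest initial piece whose ranks form a block. Find its count vector $y(s)$ by Lemma~\ref{le7}(i). File the rest of the segment, if any, under its new first rank, with heads $g_u^{y_u(s)}(x_u)$.

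Step 5. Group the pieces just obtained by class. For one class at a time, build the structure of Lemma~\ref{le7}(ii), add the contribution of each piece to the total of its placement, and discard the structure.

Step 6. Choose a placement of least total. Compute and sort its weights, and give the position with the $r$th smallest weight to $J_r$. Schedule without idle time and set $q^{(1)}=S_k$, $q^{(2)}=S_l$.

We state the result first for the problem of \cite{cc} and then for several activities. Recall that sorting alone settles the case $b=0$.

\begin{theorem}
\label{th1}
For $b>0$, Algorithm~1 solves $\mathcal P_1$, and finds the optimal cost for every position of the maintenance activity, in
\[
O\big(n\log n+nL^{2/3}\log^2(2L)\big)
\]
time and $O(n)$ space, where $L\leq n$ is given by \eqref{eq:L}. In particular, the time is always $O(n^{5/3}\log^2n)$, and it is $O(n\log n)$ if $b$ is fixed or $b\geq1/\log n$.
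\end{theorem}

\begin{theorem}
\label{th2}
For $b>0$ and fixed $K\geq1$, Algorithm~1 solves $\mathcal P_K$ in
\begin{equation}
\label{eq:time}
O\Big(n^K\log n+\big(n^{(2K+1)/3}L^{2/3}+n^K\log(2L)\big)\log^{K+1}(2L)\Big)
\end{equation}
time and $O(n^K)$ space. The time is $O(n^{7/3}\log^3n)$ for $K=2$ and $O(n^K\log^{K+2}n)$ for $K\geq3$. It is $O(n^K\log n)$ if $b$ is fixed.
\end{theorem}

{\bf Proof of Theorems~\ref{th1} and~\ref{th2}:} Each entry of each sorted list is counted exactly once, in Step~2 or Step~5. So the final total of $I$ is $Z(I)$, and Step~6 returns an optimal solution by Lemmas~\ref{le1} and~\ref{le2}.

There are $O(n^K)$ placements, so Steps~1, 2 and~6 take $O(n^K\log n)$ time. Step~4 divides a residual segment into maximal blocks, with at most two of each length less than $s^*$. By Lemma~\ref{le5}, the total number of pieces is therefore
\[
O\big(n^K(L/s^*+\log(2s^*))\big).
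\]
By Lemma~\ref{le4}(i), only $O(1+2+4+\dots+s^*)=O(s^*)$ classes of pieces start at any given rank. A balanced search tree thus assigns a piece to its class in $O(\log(2s^*))$ time. By Lemma~\ref{le7}, and since $K+1\geq2$, each piece costs $O(\log^{K+1}(2s^*))$ time in all, apart from the building of the structures.

For each power of two $s\leq s^*$ there are at most $n/s$ blocks of length $s$. Each carries $O(s)$ classes by Lemma~\ref{le4}(i). A structure is built at most once per class, so the total building time is
\[
\sum_{s=1,2,4,\dots,s^*}O\Big(\frac ns\cdot s\cdot s^2\log^{K+1}(2s)\Big)=O\big(n(s^*)^2\log^{K+1}(2s^*)\big).
\]
The choice of $s^*$ gives $s^*\leq L$ and
\[
n(s^*)^2\leq n^KL/s^*\leq2n^K+2n^{(2K+1)/3}L^{2/3}.
\]
This proves \eqref{eq:time}. For $K=1$ it reduces to the bound of Theorem~\ref{th1}, because $\log(2L)=O(L^{2/3})$. The special cases follow from $L\leq n$, from $L=O(1)$ for fixed $b$, and from $L=O(\log n\log\log n)$ for $b\geq1/\log n$.

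At any moment the algorithm holds tables of size $O(n)$, $O(1)$ numbers per placement, and one structure. That structure has size $O((s^*)^2\log^{K+1}(2s^*))=O((s^*)^3)=O(n^K)$. \hfill$\Box$

The bound $O(n\log n)$ in Theorem~\ref{th1} cannot be lowered, by the usual counting argument for sorting.

\begin{theorem}
\label{th3}
Fix $K,\alpha,\beta,\gamma,\delta$. For any $b,\sigma\geq0$ and $\mu>0$, a deterministic algorithm in the model of Section~\ref{sec2} that outputs an optimal sequence and placement for $\mathcal P_K$ makes $\Omega(n\log n)$ comparisons in the worst case.
\end{theorem}

{\bf Proof:} We have $c_j=\beta(n-j)$ whenever $n-j\leq n\min\{\gamma,\delta\}/\beta$. So there is an integer $\ell=\Omega(n)$ such that every placement has $\ell$ consecutive positions of this kind in one group. By \eqref{eq:w}, their weights strictly decrease. By Lemma~\ref{le2}, an optimal sequence fills these positions in non-decreasing order of $a_j$.

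Consider the $n!$ assignments of the normal processing times $1,\dots,n$ to the labelled input jobs. A given sequence and placement can be optimal for at most $n!/\ell!$ of them, so at least $\ell!$ different outputs occur. The output sequence and placement are determined by the outcomes of the comparisons. Hence some input requires $\Omega(\log\ell!)=\Omega(n\log n)$ comparisons. \hfill$\Box$

The algorithm also covers the model of \cite{cyy}.

\begin{corollary}
The bounds of Theorems~\ref{th1} and~\ref{th2} remain valid if all jobs in \eqref{eq:z} share one due-window $[d^{(1)},d^{(2)}]$, where $0\leq d^{(1)}\leq d^{(2)}$ are to be chosen.
\end{corollary}

{\bf Proof:} In the proof of Lemma~\ref{le1}, let $N(t)$ count completed jobs, and put $C_{[0]}=0$. The window $[C_{[k]},C_{[l]}]$ is then optimal, with cost $\sum_{j=1}^nc_{j-1}(C_{[j]}-C_{[j-1]})$. Lemma~\ref{le2} holds with $\omega_j=c_{j-1}+\sigma c_i>0$, that is, with $W_i=c_{i-1}+\sigma c_i$ and $W_j=\rho W_{j+1}+c_{j-1}-c_j$. Lemma~\ref{le3} holds with the zone boundaries moved by one position. The rest of the analysis uses only \eqref{eq:zi} and Lemma~\ref{le3}. \hfill$\Box$

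\section{Numerical example}
\label{sec5}

The first example checks the weight formulas against \cite{cc}. The second illustrates the two stages of the evaluation.

{\bf Example~1.} The instance of \cite{cc} has $n=9$, $b=0.05$, $\mu=10$, $\sigma=0.1$ and $(\alpha,\beta,\gamma,\delta)=(4,15,5,6)$. Its sorted normal processing times are $91,82,81,62,55,26,25,19,9$.

\textit{Solution:} From \eqref{eq:c} we get $(c_0,\dots,c_9)=(45,49,53,54,54,54,45,30,15,0)$, so $k=3$ and $l=6$. These indices exceed those of \cite{cc} by one, because ours refer to starting times. Table~\ref{tbl1} lists the four runs for $I=\{1\}$. Formula \eqref{eq:zi} gives $Z(\{1\})=490+16986.37=17476.37$, the optimum reported in \cite{cc}.

\begin{table}[!htb]
\centering
\caption{The runs of the placement $I=\{1\}$ in Example~1.}
\label{tbl1}
\begin{tabular}{lll}
\hline
Positions & Weights & Ranks\\ \hline
1 & 58.9 & 5\\
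2 & 73.9324 & 9\\
5, 4, 3 & 64.7294, 67.9659, 71.3642 & 6, 7, 8\\
9, 8, 7, 6 & 5, 20.25, 36.2625, 53.0756 & 1, 2, 3, 4\\ \hline
\end{tabular}
\end{table}

{\bf Example~2.} Let $n=40$, $b=\mu=\sigma=\alpha=\gamma=\delta=1$, $\beta=2$ and $I=\{20\}$.

\textit{Solution:} We may take $k=0$ and $l=21$. The runs are $81\cdot2^t$ and $3\cdot2^t-2$ for $0\leq t\leq19$, with maps $g_1(x)=2x$ and $g_2(x)=2x+2$. The gap between the breakpoints $81$ and $3\cdot2^{19}-2$ contains the entries $94,162,190,324,\dots$, of ranks $7$ to $34$. They form one cyclic segment with contribution
\[
96\sum_{t=0}^{13}2^ta_{7+2t}-2\sum_{t=0}^{13}a_{7+2t}+162\sum_{t=0}^{13}2^ta_{8+2t},
\]
which needs three applications of \eqref{eq:table}.

The same two maps show how members of a class can differ. Heads $(x_1,x_2)=(10,8)$ generate the four entries $8,10,18,20$, from runs $2,1,2,1$. Heads $(10,9.5)$ generate $9.5,10,20,21$, from runs $2,1,1,2$. Both count vectors are $(2,2)$. The two orders are told apart by the half-plane $2x_1\leq2x_2+2$, which is one of the tests in \eqref{eq:sum}.

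\section{Conclusion}
\label{sec6}

With unit-cost arithmetic, slack due-window assignment with linearly deteriorating jobs and one deteriorating maintenance activity can be solved in $O(n^{5/3}\log^2n)$ time and linear space. For every fixed deterioration rate its complexity is $\Theta(n\log n)$. The method extends to a common due-window and to any fixed number of activities. The results are asymptotic, and the constants in Lemma~\ref{le7} are large. It remains open whether near-linear time is possible uniformly in $b$, for instance when $b$ is of order $1/n$. Our method also leaves open whether the problem is polynomially solvable when $K$ is part of the input.

\begin{thebibliography}{99}

\bibitem{liman} S.~D. Liman, S.~S. Panwalkar and S.~Thongmee, ``Common due window size and location determination in a single machine scheduling problem,'' \emph{J. Oper. Res. Soc.}, vol.~49, pp.~1007--1010, 1998.

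\bibitem{oron} G.~Mosheiov and D.~Oron, ``Job-dependent due-window assignment based on common flow allowance,'' \emph{Found. Comput. Decision Sci.}, vol.~35, pp.~185--195, 2010.

\bibitem{lee} C.-Y. Lee and V.~J. Leon, ``Machine scheduling with a rate-modifying activity,'' \emph{European J. Oper. Res.}, vol.~128, pp.~119--128, 2001.

\bibitem{mor12} B.~Mor and G.~Mosheiov, ``Scheduling a maintenance activity and due-window assignment based on common flow allowance,'' \emph{Int. J. Production Economics}, vol.~135, pp.~222--230, 2012.

\bibitem{mor15} B.~Mor and G.~Mosheiov, ``Scheduling a deteriorating maintenance activity and due-window assignment,'' \emph{Comput. Oper. Res.}, vol.~57, pp.~33--40, 2015.

\bibitem{zhu} Z.~Zhu, L.~Sun, F.~Chu and M.~Liu, ``Due-window assignment and scheduling with multiple rate-modifying activities under the effects of deterioration and learning,'' \emph{Math. Probl. Eng.}, Article 151563, 2011.

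\bibitem{rustogi} K.~Rustogi and V.~A. Strusevich, ``Combining time and position dependent effects on a single machine subject to rate-modifying activities,'' \emph{Omega}, vol.~42, pp.~166--178, 2014.

\bibitem{cyy} T.~C.~E. Cheng, S.-J. Yang and D.-L. Yang, ``Common due-window assignment and scheduling of linear time-dependent deteriorating jobs and a deteriorating maintenance activity,'' \emph{Int. J. Production Economics}, vol.~135, pp.~154--161, 2012.

\bibitem{cc} B.~Cheng and L.~Cheng, ``Single machine slack due-window assignment and scheduling of linear time-dependent deteriorating jobs and a deteriorating maintenance activity,'' arXiv:1405.0712, 2014.

\bibitem{chazelle} B.~Chazelle, ``Cutting hyperplanes for divide-and-conquer,'' \emph{Discrete Comput. Geom.}, vol.~9, pp.~145--158, 1993.

\bibitem{matousek} J.~Matou\v{s}ek, ``Range searching with efficient hierarchical cuttings,'' \emph{Discrete Comput. Geom.}, vol.~10, pp.~157--182, 1993.

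\bibitem{khanipov} T.~M. Khanipov, ``Ensemble computation approach to the Hough transform,'' arXiv:1802.06619, 2018.

\bibitem{hardy} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya, \emph{Inequalities}, 2nd ed. Cambridge University Press, 1952.

\bibitem{chan} T.~M. Chan and D.~W. Zheng, ``Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees,'' in \emph{Proc. 33rd ACM-SIAM Symp. Discrete Algorithms}, pp.~190--210, 2022; arXiv:2111.03744.

\end{thebibliography}

\end{document}
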